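# Propose or Vote with Private Peaks: How Many Agents Propose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Propose or Vote (PoV), an agent who submits a proposal gives up her vote, and two randomly drawn proposals are put to a majority vote. If all peaks are known, the median agent can act as the only proposer. We ask how many of $N$ agents propose when nobody knows who the median agent is. Utilities are quadratic, peaks are private and i.i.d. with a density bounded away from zero and infinity, and all agents use the same strategy. On an interval of policies, the expected number of proposers is at least of order $\sqrt N$ in every equilibrium. If the density is symmetric, equilibria that treat left and right alike exist. In each of them, that number is of order exactly $\sqrt N$, and the root-mean-square distance between the outcome and the Condorcet winner is of order exactly $1/\sqrt N$. With only two alternatives, one favored by a share $\lambda\in(1/2,1)$, the procedure breaks down. In every equilibrium the expected number of voters is of order $\ln N$, and the Condorcet loser is chosen with probability tending to $(1-\lambda)^2$.

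## 1 Introduction

A polity that votes on only two of many alternatives must decide who may put them forward. If proposing is free, nothing limits the number of proposals. If it carries a fee, somebody must set the fee. In the Propose or Vote (PoV) procedure of Gersbach (2025), the price of a proposal is the proposer's own vote. He shows that with an odd number of agents and publicly known peaks, there is an equilibrium in which the median agent alone proposes, and she proposes her peak.

That equilibrium requires the median agent to recognize herself. In a large polity she can hardly do so, even if the distribution of opinions is known. In this paper, we ask how many agents give up their vote when peaks are private, and what the polity then decides. A proposal loses value as more agents propose, while the value of a vote depends on how close the contest between the drawn proposals will be. The price of a proposal is therefore itself determined in equilibrium.

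We study quadratic utilities and i.i.d. peaks with a density bounded away from zero and infinity, and we consider equilibria in which all $N$ agents use the same strategy. On an interval of policies, the expected number of proposers is always at least of order $\sqrt N$. For symmetric densities, we prove a matching upper bound for every equilibrium that treats left and right alike, and we show that such equilibria exist. In them, almost everybody votes and the outcome converges to the Condorcet winner at rate $1/\sqrt N$, although the rules make no use of the distribution of peaks.

We then turn to an election between two candidates with unequal support. Here, almost everybody proposes in every equilibrium. The electorate shrinks to logarithmic size, and the minority candidate wins with a probability that does not vanish. Thus, with private peaks, the performance of PoV on an interval does not carry over to elections.

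The paper is organized as follows. Section 2 discusses related work and Section 3 sets out the model. Section 4 presents the square-root law, and Section 5 treats elections. Section 6 concludes. The proofs are in the Appendix.

## 2 Relation to Literature

The closest work is Gersbach (2025), who names asymmetric information as a direction for future research. We use his procedure, but none of his results. Gersbach and Valkanova (2026) allow private peaks in a procedure with randomly appointed proposers. Their polity is a continuum, so the median is known and no vote is pivotal, and agents do not choose their roles. A designer who collects reports can implement the median exactly (Moulin, 1980; Núñez, Pimienta, and Xefteris, 2022). Our question concerns a procedure without such reports.

Entry by citizens is studied by Osborne and Slivinski (1996) and Besley and Coate (1997). Großer and Palfrey (2014) make peaks private and find that only extreme citizens enter. In these models, entry has an exogenous cost. In ours, the cost is the equilibrium value of a vote, and we know of no earlier result on the number of entrants at this price.

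Several ingredients are classical. Policy-motivated candidates undercut each other when the median is nearly known (Wittman, 1983; Calvert, 1985), and Lemma 4 is a quantitative version of this idea. A vote in an even contest is decisive with probability of order $1/\sqrt N$ (Penrose, 1946). Comparing pivot probabilities with the cost of participation follows Palfrey and Rosenthal (1985). The last step in the proof of Theorem 3 is a multinomial version of the pivot calculations in Myerson (2000).

## 3 The Model

There are $N$ agents, with $N$ odd, and the policy space is a compact interval $I$. An agent of type $\theta$ has utility $u_\theta(x)=-(x-\theta)^2$. Types are private and are drawn independently from a distribution $F$. Its density $f$ is bounded away from zero on $I$ and bounded above by $\bar f$. We choose coordinates such that $F$ has median $0$ and $I\subseteq[-1,1]$, with $I=[-1,1]$ if $f$ is symmetric. The realized median type $\theta_m$ is the Condorcet winner.

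PoV has two stages.

1. Simultaneously, each agent either proposes a policy in $I$ or keeps her vote.
2. Two proposers are drawn uniformly at random. The agents who kept their vote decide between the two proposals by majority.

A tie, including one without voters, is broken by a fair coin. A sole proposal is implemented directly. If nobody proposes, a randomly drawn agent picks her favorite policy. Voting is sincere, which is weakly dominant.

An *equilibrium* is a Bayesian Nash equilibrium of the first stage in which all agents use the same, possibly mixed, strategy. We do not impose Gersbach's convention that indifferent agents vote, so our statements about all equilibria include those that obey it. For symmetric $f$, an equilibrium is *mirror-symmetric* if type $-\theta$ behaves like type $\theta$ with all proposals reflected.

**Proposition 1.** *An equilibrium exists. If $f$ is symmetric, a mirror-symmetric equilibrium exists.*

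Let $q$ be the ex ante probability that an agent proposes, $n=Nq$ the expected number of proposers, and $x^*$ the implemented policy. Throughout, $c$ and $C$ denote positive constants that depend only on $f$ and may change from line to line.

## 4 A Square-Root Law

### 4.1 The Lower Bound

Our first result needs no symmetry of $f$.

**Theorem 1.** *For all large $N$, every equilibrium satisfies*
$$n\ge c\sqrt N,\qquad \mathbb E(x^*-\theta_m)^2\ge \frac cN,\qquad \Pr(x^*=\theta_m)\le \frac C{\sqrt N}.$$

The intuition is as follows. A proposal is drawn with probability about $2/n$. When most agents vote, a vote is decisive with probability at most of order $1/\sqrt N$. The proof shows that, whatever others propose, some voter has a proposal whose stake is comparable to the stake of her vote. She keeps her vote only if $n$ is at least of order $\sqrt N$.

### 4.2 The Upper Bound

The converse is more delicate. Many proposers might produce lopsided contests, in which votes are nearly worthless, and this would attract still more proposers. Our main result excludes such a spiral in the symmetric case.

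**Theorem 2.** *Let $f$ be symmetric. For all large $N$, every mirror-symmetric equilibrium satisfies*
$$c\sqrt N\le n\le C\sqrt N,\qquad \frac cN\le \mathbb E(x^*-\theta_m)^2\le \frac CN,$$
*and all proposals lie in $[-C/\sqrt N,\,C/\sqrt N]$.*

The argument has three parts. First, undercutting confines proposals to a window of width of order $q$. Second, if the proposals or the median of the voters were concentrated in a much smaller window, some proposer would deviate. Third, since both are spread out at the scale $q$, a constant share of contests is close and has substantial stakes. A vote is then decisive with probability of order $1/\sqrt N$, which bounds $n$.

The total utilitarian loss is $N$ times the squared distance between $x^*$ and the average peak. Theorem 2 therefore implies that its expectation, summed over the whole polity, stays bounded as $N$ grows.

## 5 Elections

Now suppose that only two candidates, located at $-1$ and $+1$, can be proposed. We drop the normalization of the median and let $\lambda=\Pr(\theta>0)\in(1/2,1)$. The rules are otherwise unchanged, and an equilibrium exists by the proof of Proposition 1.

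**Theorem 3.** *Along every sequence of equilibria with $N\to\infty$, the expected number of voters is*
$$(1+o(1))\,\frac{\lambda^2+(1-\lambda)^2}{(2\lambda-1)^2}\,\ln N,$$
*and the Condorcet loser is elected with probability tending to $(1-\lambda)^2$.*

Proposers can no longer moderate, so they cannot make the contest close. A vote retains value only if the electorate is tiny. Almost everybody thus proposes, and the minority wins whenever both drawn proposers belong to it.

**Example.** If 60% favor one candidate, the expected number of voters is asymptotically $13\ln N$, and the other candidate is elected with limiting probability 16%.

## 6 Discussion and Outlook

On an interval and under symmetry, the forfeited vote is a price that adjusts to the stakes. Adding even a small fixed fee $\varphi>0$ destroys this property. A proposal is worth at most $8/n$, as noted after Lemma 1, so the fee forces $n\le8/\varphi$. With probability bounded away from zero, nobody then proposes and a random peak is implemented.

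We have not proved the upper bound for asymmetric densities or for equilibria without mirror symmetry. These cases remain open, as do equilibria in which agents use different strategies and environments in which $F$ is uncertain.

## A Appendix

### A.1 Proof of Proposition 1

Following Milgrom and Weber (1985), represent a strategy by a probability measure $\nu$ on $I\times(I\sqcup\{\text{vote}\})$ with first marginal $F$. These measures form a convex, weakly compact set.

Let $v_+(z)$ and $v_-(z)$ be the probabilities that an agent votes and has a type above, respectively below, $z$. They are jointly continuous in $(z,\nu)$, because $f$ is bounded. The expected utility from a contest between $x$ and $y$ is thus continuous, including at $x=y$. Hence interim payoffs are jointly continuous in the type, the action and $\nu$.

The best-response correspondence therefore has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem yields a fixed point. For symmetric $f$, apply the same argument to mirror-symmetric measures, noting that the symmetrization of a best response is then a best response. ∎

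By continuity, every type–action pair in the support of an equilibrium is optimal.

### A.2 Lemmata

Fix an equilibrium, let $N$ be large, and put $\sigma=N^{-1/2}$. We have $q>0$, since a sole proposer obtains her peak. We also have $q<1$. Otherwise every contest is a coin flip and everybody proposes her peak, so a vote is worth at least $c$ and a proposal at most $8/N$.

Let $G$ be the law of a proposer's proposal. Let $X,Y$ be independent with law $G$, and put $Z=(X+Y)/2$. Among $j$ agents, let $K_j$ be the number of proposers, and let $S_j(z)$ be the number of voters above $z$ minus the number below $z$. Given $K_j$, the proposals are i.i.d. and independent of the voters' types, which are also i.i.d. Define $\beta=\Pr(K_N\ge2)$ and
$$\pi_\pm(z)=\tfrac12\Pr\big(S_{N-1}(z)\in\{0,\mp1\},\ K_{N-1}\ge2\big),\qquad \pi=\pi_++\pi_-.$$

Conditionally on $K_N\ge2$, let $M$ be the median of the voters' types, taken independent of $X,Y$. For an even number of voters, a coin selects one of the two middle types. Without voters, it selects $\pm1$. A contest is then won by the proposal closer to $M$. With $a(z)=\Pr(M>z)$, proposal $x$ beats $y$ with probability
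$$p(x,y)=\begin{cases}a\big(\frac{x+y}2\big),&x\ge y,\\ 1-a\big(\frac{x+y}2\big),&x<y.\end{cases}$$

Let $O_x$ be whichever of $x,Y$ is closer to $M$. Let $H$ equal $Y$ if $K_N=2$, and whichever of $X,Y$ is closer to $M$ if $K_N\ge3$. Finally, put
$$d(\theta)=\Big(1-\frac1N\Big)\int u_\theta\,dF,\qquad \varepsilon=\frac{n(1-q)^{N-1}}{2\beta}>0.$$

**Lemma 1.** *Relative to neither voting nor proposing, type $\theta$ gains $W(\theta)$ by voting and $V(\theta,x)$ by proposing $x$, where*
$$W(\theta)=2\,\mathbb E\Big[|X-Y|\big((\theta-Z)^+\pi_+(Z)+(Z-\theta)^+\pi_-(Z)\big)\Big],$$
$$V(\theta,x)=\frac{2\beta}{n}\Big[\mathbb Eu_\theta(O_x)-\mathbb Eu_\theta(H)+\varepsilon\big(u_\theta(x)-d(\theta)\big)\Big].$$

*Proof.* The stake in a contest is $2|X-Y||\theta-Z|$. A vote for the right proposal raises its chance by $1/2$ exactly when the margin is $0$ or $-1$, and symmetrically for the left proposal. This gives $W$.

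With $j\ge1$ other proposers, the agent's proposal is drawn with probability $2/(j+1)$. If it is not drawn, the outcome has the same law as if she were passive. In both cases there are $N-1-j$ voters. Now use
$$\Pr(K_{N-1}=j)\,\frac2{j+1}=\frac2n\Pr(K_N=j+1).$$
The case $j=0$ gives the term in $\varepsilon$. ∎

Since utilities lie in $[-4,0]$, the same calculation gives $V\le4\,\mathbb E[2/(K_{N-1}+1)]\le8/n$.

**Lemma 2.**

(a) *For $-1<z<z'<1$, we have $a(z)-a(z')\le (N\bar f/\beta)\int_z^{z'}\pi$.*

(b) *If $v_+(z)\le v_-(z)$, then $\pi_-(z)\le\pi_+(z)$ and $\beta a(z)\le C\sqrt N\,\pi_+(z)+\Pr(K_{N-1}\le1)$.*

(c) *If $q\le1/4$ and $z\ge Cq$, then $\Pr(|M|>z)\le Ce^{-cNz^2}$. For every $q$, $\mathbb EM^2\le C(q+\sigma)^2$.*

(d) *If $z\ge0$ and $z+q\le c$, then $\Pr(M>z)$ and $\Pr(M<-z)$ are at least $\frac14e^{-CN(z+q)^2}$.*

(e) *If $q\le\sigma$, then $\pi(z)\le C\beta\sigma e^{-cNz^2}$.*

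*Proof.* Let $h(S)$ equal $1,\frac12,0$ for $S>0$, $S=0$, $S<0$. Then $\beta a(z)=\mathbb E[h(S_N(z));K_N\ge2]$. For fixed $q$, its derivative with respect to $v_+$ is $N\pi$. Since $v_+$ is $\bar f$-Lipschitz, (a) follows.

Let $s=v_+(z)/(1-q)$ and condition on there being $k$ voters. If $s\le1/2$, a margin of $-1$ is at least as likely as a margin of $1$. Comparing binomial terms also gives
$$\Pr(S\ge-1)\le\frac{2^k}{\binom k{\lfloor k/2\rfloor}}\Pr(S\in\{-1,0\})\le C\sqrt N\Pr(S\in\{-1,0\}).$$
As $\beta a(z)\le\Pr(S_{N-1}\ge-1)$, this proves (b).

For the rest, note that $|s-(1-F(z))|\le q$. Given $K_j\ge2$, the variable $K_j$ is stochastically at most $2+\mathrm{Bin}(j-2,q)$, as one sees by conditioning on the first two proposers. So if $q\le1/4$, at least $N/2$ agents vote, except with conditional probability $e^{-cN}$.

Hoeffding's inequality now gives the tail bound in (c). The moment bound follows by integration, and it is trivial for $q>1/4$. Part (e) follows from
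$$\Pr(|S|\le1)\le Ck^{-1/2}\big(4s(1-s)\big)^{\lfloor k/2\rfloor}.$$

For (d), change measure from share $1/2$ to share $s$ and apply the Cauchy–Schwarz inequality:
$$\tfrac14=(\mathbb E_{1/2}h)^2\le\mathbb E_s[h]\,\big(4s(1-s)\big)^{-k}.$$
Then use $k\le N$ and $|s-\frac12|\le\bar fz+q$. The left tail is treated in the same way. ∎

### A.3 Proof of Theorem 1

**The number of proposers.** We may assume $q\le\sigma$. Fix $\alpha>0$ with $[-2\alpha,2\alpha]\subseteq I$. Since $q$ is small, there is $t\in[\alpha,2\alpha]$ such that voting is optimal for both $t$ and $-t$.

Let $R=\min(|X|,|Y|)$. As $|X-Y|\le2R+2|Z|$, Lemma 2(e) gives
$$W(t)+W(-t)\le C\beta\sigma(\mathbb ER+\sigma).\tag{1}$$

Let these two types propose $x$ and $-x$, where $0\le x\le\alpha$. The terms in $\varepsilon$ have a nonnegative sum, because $d(t)+d(-t)\le-2t^2\le u_t(x)+u_{-t}(-x)$ for large $N$. Moreover, $H^2\ge R^2$ and $|O_{\pm x}|\le\min(x,|Y|)+2|M|$. With Lemma 2(c), we obtain $V(t,x)+V(-t,-x)\ge(2\beta/n)\Phi(x)$, where
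$$\Phi(x)=2t\,\mathbb E(O_x-O_{-x})-4\,\mathbb E\min(x,|Y|)^2+2\,\mathbb ER^2-C\sigma^2.$$

By Lemma 2(c) and (d), there are constants $c_0$ and $L$ such that $\Pr(M<0),\Pr(M>0)\ge c_0$ and $2\mathbb E|M|\le c_0L\sigma$. Let $x\ge L\sigma$ and condition on $Y=y\ge0$. The case $y<0$ is its reflection.

- If $y\ge x$, then $O_x-O_{-x}$ equals $2x$ for $M<(y-x)/2$, and otherwise it is at least $-2|M|$. Its expectation is at least $c_0x$.
- If $y<x$, then $O_x-O_{-x}\ge0$, and it is at least $x$ for $M<-x/2$. For $x=L\sigma$, its expectation is at least $c\sigma$ by Lemma 2(d).

Consequently, $\Phi(L\sigma)\ge c\sigma+2\mathbb ER^2$.

Next, put $\bar G(x)=\Pr(|Y|\ge x)$ and $\delta=\alpha c_0/8$. Let $D$ be the maximum of $x\bar G(x)$ on $[0,\delta]$, attained at $x_0$. If $x_0<L\sigma$, then $D\le L\sigma$. Otherwise, we use
$$\mathbb E\min(x_0,|Y|)^2=\int_0^{x_0}2s\,\bar G(s)\,ds\le2\delta D$$
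to get $\Phi(x_0)\ge\alpha c_0D-C\sigma^2$. In either case, $\max\Phi\ge c(\sigma+\mathbb ER^2+D)$. Finally,
$$\mathbb ER=\int_0^1\bar G^2\le\int_0^\delta\min(1,D/s)^2ds+\frac1\delta\int_0^1s\,\bar G(s)^2ds\le2D+\frac{\mathbb ER^2}{2\delta}.$$
Thus $\max\Phi\ge c(\sigma+\mathbb ER)$. Since both types are willing to vote, (1) yields $n\ge c/\sigma$.

**The outcome.** We now have $\Pr(K_N<n/2)\le e^{-c\sqrt N}$. Outside this event, each proposer is drawn with probability at most $4/n$.

Fix $\kappa\ge0$, and condition on the type and the proposal $x_i$ of a proposer $i$. She is the median with probability at most $C\sigma$. Any given other agent has a type within $\kappa\sigma$ of $x_i$ and is the median with probability at most $2\kappa\sigma\bar f\cdot C\sigma$. Summing over agents gives
$$\Pr(|x^*-\theta_m|\le\kappa\sigma)\le C(\sigma+\kappa).$$
Taking $\kappa=0$, and then $\kappa$ a small constant, proves the remaining claims. ∎

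### A.4 Proof of Theorem 2

#### A.4.1 Lemmata

Fix a mirror-symmetric equilibrium. Then $G$ and $M$ are symmetric, $a(-z)=1-a(z)$, and $\pi$ is even. By Theorem 1, $q\ge c\sigma$. Hence $\beta\ge1/2$, $\Pr(K_{N-1}\le1)=o(1)$, and $\varepsilon\le e^{-n/2}=o(q^2)$.

Write $T=|Y|$, $\bar x=\max\operatorname{supp}G$ and $\mu=\mathbb E|M|$. Lemma 2(c) gives $\mathbb EM^2\le Cq^2$, so $\mu\le C_0q$ for a constant $C_0$. Define
$$g(\theta,x)=\mathbb E\big[p(x,Y)(u_\theta(x)-u_\theta(Y))\big],\qquad Q(x)=\mathbb E\,a\Big(\frac{x-T}2\Big).$$
A proposer maximizes $g(\theta,x)+\varepsilon u_\theta(x)$. For $x\ge0$, the symmetry of $G$ gives
$$2g(\theta,x)=\mathbb E\Big[a\Big(\frac{x-T}2\Big)\big(u_\theta(x)-u_\theta(-T)\big)+p(x,T)\big(u_\theta(x)-u_\theta(T)\big)\Big].\tag{2}$$

The proposal closer to $0$ wins with probability at least $1/2$, whatever the number of voters. So $\mathbb EH=0$ and $\mathbb EH^2\le\mathbb EY^2$, which implies $\mathbb Eu_\theta(H)\ge\mathbb Eu_\theta(Y)$. If proposing $x$ is optimal for $\theta>0$, Lemmas 1 and 2(b) therefore yield
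$$\tfrac12\,\mathbb E\big[|X-Y|\,(\theta-|Z|)^+\pi(Z)\big]\le W(\theta)\le\frac2n\big(g(\theta,x)+4\varepsilon\big).\tag{3}$$

**Lemma 3.** *If $2\mu\le x\le\theta$, then $g(\theta,x)\ge\theta xQ(x)/2$.*

*Proof.* We show that the integrand in (2) is at least $\theta x\,p_-$, where $p_-=a((x-T)/2)$.

For $T\le x$, its second term is nonnegative, and $u_\theta(x)-u_\theta(-T)\ge u_\theta(x)-u_\theta(0)\ge\theta x$.

For $T>x$, we have $p_-\ge1/2$ and $u_\theta(x)-u_\theta(\pm T)\ge2\theta(x\mp T)$. The integrand is thus at least
$$2\theta\big[2xp_--(T-x)(p(x,T)-p_-)\big].$$
By Markov's inequality, $p(x,T)-p_-\le a((T-x)/2)\le\mu/(T-x)$. Since $\mu\le xp_-$, the claim follows. ∎

**Lemma 4.** *Let $\bar x>0$. There is a type $\bar\theta\ge\bar x$ for which proposing $\bar x$ is optimal, and for all $x\in[0,\bar x]$,*
$$g(\bar\theta,x)\le\bar\theta\bar x\big(14\,a(\bar x/96)+3\varepsilon\big)\le C\bar\theta(\mu+\varepsilon).$$

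*Proof.* Take $(\bar\theta,\bar x)$ in the support of the equilibrium and write $u=u_{\bar\theta}$. Suppose that $\bar\theta<\bar x$. Against $y\le\bar\theta$, proposing $\bar\theta$ wins at least as often as $\bar x$ and gives higher utility. Against $y\in(\bar\theta,\bar x]$, winning with $\bar\theta$ helps, while winning with $\bar x$ does not. Since $\varepsilon>0$, proposing $\bar\theta$ would be strictly better. So $\bar\theta\ge\bar x$, and $u$ is increasing on $[-\bar x,\bar x]$.

Let $z=\bar x/96$ and $x'=\bar x-4z$. Put $\Delta=u(\bar x)-u(x')\le\bar\theta\bar x/12$, $A=a((\bar x-T)/2)$ and $A'=a((x'-T)/2)$. Moving from $\bar x$ to $x'$ changes the first term in (2) by
$$(A'-A)\big(u(\bar x)-u(-T)\big)-A'\Delta\ \ge\ (A'-A)\,\bar\theta\bar x-A'\Delta.$$

The second term falls by at most $2A'\Delta$. Indeed, for $T\le x'$ we have $p(\bar x,T)\le p(x',T)\le A'$. For $T>x'$, the term falls by at most $\Delta$, and $A'\ge1/2$.

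Optimality of $\bar x$ thus gives
$$\bar\theta\bar x\big(Q(x')-Q(\bar x)\big)\le\Delta\big(3Q(x')+2\varepsilon\big),$$
and so $\frac34Q(x')\le Q(\bar x)+\varepsilon/6$.

Put $w=\Pr(T\ge\bar x-2z)$. Then $Q(\bar x)\le w/2+a(z)$, while
$$Q(x')\ge w\,(1-a(z))\ge2Q(\bar x)-3a(z).$$
Combining these inequalities gives $Q(\bar x)\le\frac92a(z)+\varepsilon/3$.

By (2), $g(\bar\theta,\bar x)\le3\bar\theta\bar xQ(\bar x)$. By optimality, $g(\bar\theta,x)\le g(\bar\theta,\bar x)+2\varepsilon\bar\theta\bar x$. This proves the first bound, and Markov's inequality gives the second. ∎

**Lemma 5.** $\bar x\le Cq$.

*Proof.* We may assume that $q$ is below a small constant and that $\bar x\ge2C_0q$. Apply Lemmas 3 and 4 at $x=2C_0q$, and bound $Q(x)\ge a(C_0q)$ from below by Lemma 2(d). This gives
$$cq\,e^{-C_1Nq^2}\le\bar x\big(14\,a(\bar x/96)+3\varepsilon\big)$$
for a constant $C_1$. For $q\le1/(4C_1)$, the left side is at least $cqe^{-n/4}$, so the term in $\varepsilon$ is negligible.

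If $\kappa=\bar x/q$ is large, Lemma 2(c) yields $c\le\kappa\exp\big(-(c\kappa^2-C_1)Nq^2\big)$. Since $Nq^2\ge c$, the ratio $\kappa$ is bounded. ∎

Put $r=q/(4\bar f)$. At least half of the proposers, in probability mass, have $|\theta|\ge r$. Let $\tau$ be an upper quartile of $T$, so that $\Pr(T\le\tau)\ge3/4$ and $\Pr(T\ge\tau)\ge1/4$.

**Lemma 6.** *If $\tau\le r/2$, then $\mathbb E\big[|X-Y|\,\pi(Z);\,|X|\le\tau\big]\ge c/N$.*

*Proof.* Let $\mathcal E$ be the event that a proposer has $|\theta|\ge r$ and $|x|\le\tau$. Its probability among proposers is at least $1/4$. Consider such a proposer, with $\theta\ge r$ by symmetry.

Raising $x$ slightly raises $u_\theta(x)$, so it cannot raise $g(\theta,x)$. The difference quotients of the integrand of $g$ are bounded, and $\pi$ is continuous. Fatou's lemma and Lemma 2(a) therefore give
$$2(\theta-x)\,\mathbb Ep(x,Y)\le\frac{N\bar f}{2\beta}\,\mathbb E\Big[\pi\Big(\frac{x+Y}2\Big)\,|u_\theta(x)-u_\theta(Y)|\Big].$$

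Here $2(\theta-x)\ge\theta$, and Lemma 5 gives $|u_\theta(x)-u_\theta(Y)|\le C\theta|x-Y|$. Also, $x$ wins with probability at least $1/2$ against any proposal on the other side that is at least as far from $0$. So $\mathbb Ep(x,Y)\ge\frac14\Pr(T\ge|x|)$, and
$$\mathbb E\Big[\pi\Big(\frac{x+Y}2\Big)|x-Y|\Big]\ge\frac cN\Pr(T\ge|x|).$$

Integrate over $\mathcal E$. Two independent proposers both lie in $\mathcal E$ and satisfy $|Y|\ge|X|$ with probability at least $1/32$, which completes the proof. ∎

#### A.4.2 Proof of Theorem 2

*Step 1: $\bar x\ge cq$.* Suppose that $\bar x\le r/2$, and take a proposer with $\theta\ge r$. Then $\theta-|Z|\ge\theta/2$ and $g(\theta,x)\le4\theta\bar x$. By Lemma 6 and (3),
$$\frac{c\theta}N\le\frac8n(\theta\bar x+\varepsilon).$$
As $\varepsilon=o(q^2)$, the claim follows.

*Step 2: $\mu\ge cq$.* First suppose that $\tau\le\min(r,\bar x)/2$. On $\{|X|\le\tau\}$ we have $|Z|\le3\bar\theta/4$. Lemmas 4 and 6 and (3) give
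$$\frac{c\bar\theta}N\le\frac Cn\big(\bar\theta(\mu+\varepsilon)+\varepsilon\big).$$
Since $\bar\theta\ge cq$, we obtain $\mu\ge cq$.

Otherwise $\tau\ge cq$ by Step 1, and we are done if $\mu>\tau/2$. If $\mu\le\tau/2$, then Lemma 3 applies at $x=\tau$, where $Q(\tau)\ge1/8$. With Lemma 4 it gives $\tau/16\le C(\mu+\varepsilon)$, so again $\mu\ge cq$.

Put $\ell=\min(\mu,r)\ge cq$. Since $\mathbb EM^2\le Cq^2$, the Paley–Zygmund inequality gives $a(\ell/2)\ge c$. By Lemma 2(b),
$$\pi(z)\ge c\sigma\qquad\text{for }|z|\le\ell/2.\tag{4}$$

*Step 3: $\mathbb ET\ge cq$.* Consider a proposer with $\theta\ge r$ and proposal $x$. Splitting each utility difference at $u_\theta(0)$ and using Lemma 5, we obtain
$$g(\theta,\ell)\ge\tfrac12a(\ell/2)\,\theta\ell-2\theta\,\mathbb ET,\qquad g(\theta,x)\le C\theta\big(|x|+\mathbb ET\big).$$
Optimality requires $g(\theta,\ell)\le g(\theta,x)+4\varepsilon$. Hence $|x|+\mathbb ET\ge cq$ for at least a quarter of the proposers. Averaging proves the claim.

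*Step 4: $n\le C\sqrt N$.* By Step 3 and Lemma 5, $\Pr(Y\ge c_1q)\ge c$ for some constant $c_1>0$. Cover $[c_1q,\bar x]$ by a bounded number of subintervals of length at most $\ell$. One of them, $B$, has $G(B)\ge c$.

On the event $\{X\in B,\,-Y\in B\}$, which has probability at least $c$, we have $|Z|\le\ell/2$ and $|X-Y|\ge2c_1q$. For a proposer with $\theta\ge r$, inequalities (3) and (4) give
$$c\,\theta q\sigma\le W(\theta)\le\frac{C\theta q}n.$$
Thus $n\le C\sqrt N$.

Lemma 5 now gives $\bar x\le C\sigma$. Nobody proposes with probability at most $e^{-n}$, and $\mathbb E\theta_m^2\le C/N$ by Hoeffding's inequality. So $\mathbb E(x^*-\theta_m)^2\le C/N$. Theorem 1 supplies the lower bounds. ∎

### A.5 Proof of Theorem 3

The gains from voting and proposing are proportional to $|\theta|$, so we normalize each agent's stake to one. A proposer names her favorite, as this strictly raises its chance of winning. As before, $0<q<1$.

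Let $q_\pm$ and $v_\pm$ be the probabilities that an agent favors $\pm1$ and proposes, respectively votes. Thus $q_++v_+=\lambda$ and $q_-+v_-=1-\lambda$. Put $\gamma=q_+/q$, $K=K_{N-1}$, $S=S_{N-1}(0)$ and $\pi_\pm=\pi_\pm(0)$.

Let $b_k$ be the probability that $+1$ beats $-1$ with $k$ voters, and define
$$\eta_k=\gamma(1-b_k)+(1-\gamma)b_k,\qquad\Lambda=\mathbb E\Big[\frac{2\eta_{N-1-K}}{K+1};\,K\ge2\Big].$$
Then
$$\frac2N\min(\gamma,1-\gamma)\Pr(K\ge2)\le\Lambda\le\frac2n.\tag{5}$$

For a supporter of $+1$, having her own proposal drawn raises the chance of $+1$ from $\gamma^2+2\gamma(1-\gamma)b_k$ to $\gamma+(1-\gamma)b_k$. The difference is $(1-\gamma)\eta_k$. For a supporter of $-1$, the corresponding gain is $\gamma\eta_k$. Hence
$$V_+=(1-\gamma)\Lambda+e_+,\qquad V_-=\gamma\Lambda+e_-,\qquad W_\pm=2\gamma(1-\gamma)\pi_\pm,$$
where $0<e_\pm\le\Pr(K\le1)$. In particular $0<\gamma<1$, since otherwise votes are worthless and $q=1$. We will also use
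$$v_-\Pr(S=1,K\ge2)=v_+\Pr(S=-1,K\ge2).\tag{6}$$

*Step 1: $v_+-v_-\to0$.* We first show that $\pi\ge(c/N)\Pr(K\ge2)$, using (5) in three cases.

- If $\gamma<1/2$, then $q_+<\lambda$, so $v_+>0$. Use $W_+\ge V_+$.
- If $\gamma\ge1/2$ and $v_->0$, use $W_-\ge V_-$.
- If $\gamma\ge1/2$ and $v_-=0$, then $v_+>0$ and $1-\gamma\ge1-\lambda$. Use $W_+\ge V_+$.

Suppose that $|v_+-v_-|\ge c$ along a subsequence. As in the proof of Lemma 2, given $K\ge2$, at least $cN$ agents vote except with probability $e^{-cN}$. Hoeffding's inequality then gives $\pi\le e^{-cN}\Pr(K\ge2)$, a contradiction.

Thus $q_+-q_-\to2\lambda-1$. It follows that $q\ge c$, $\liminf\gamma\ge\lambda$, $\Pr(K\le1)\le e^{-cN}$ and $\pi\ge c/N$.

*Step 2: the terms $e_\pm$ are negligible.* We claim that $1-\gamma\ge c/N^2$. This is clear if $q_-\ge(1-\lambda)/2$. Otherwise $v_-\ge(1-\lambda)/2$, and (6) gives $\pi_+\ge c\pi\ge c/N$. Since $\mathbb E[1-b_{N-1-K};K\ge2]\ge\pi_+$, we get $\Lambda\ge c/N^2$. The claim then follows from $W_-\ge V_-$.

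By (5), $\Lambda\ge c/N^3$. So $V_+\sim(1-\gamma)\Lambda$ and $V_-\sim\gamma\Lambda$. Both camps propose with positive probability, and therefore
$$2\gamma\pi_+\le(1+o(1))\Lambda,\qquad2(1-\gamma)\pi_-\le(1+o(1))\Lambda.\tag{7}$$
The first relation is an asymptotic equality if $v_+>0$, and the second is one if $v_->0$. In particular $\pi_+\le C/N$. This forces $N(v_++v_-)\to\infty$, since otherwise nobody votes with probability bounded away from zero along a subsequence.

*Step 3: almost everybody proposes.* If $v_-=0$ along a subsequence, then $\pi_-/\pi_+=1+(N-1)v_+/q\to\infty$. But (7) bounds this ratio by $(1+o(1))/(1-\lambda)$. So $v_->0$ for large $N$.

Now (7) gives $\pi_->\pi_+$, and (6) gives $v_+>v_-$. Both relations in (7) are therefore asymptotic equalities. Put $\rho=\sqrt{v_+/v_-}$. By (6),
$$\rho^2\ge\frac{\pi_-}{\pi_+}\sim\frac\gamma{1-\gamma}.$$
Thus $\liminf\rho^2\ge\lambda/(1-\lambda)>1$. Together with $v_+-v_-\to0$, this implies $v_\pm\to0$. Hence $q\to1$ and $\gamma\to\lambda$, and $\pi_\pm$ are of order $1/N$ by (5) and (7).

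The number of voters diverges in probability, and each favors $+1$ with probability at least $\lambda-o(1)$. So $+1$ wins a contest against $-1$ with probability tending to one. Candidate $-1$ is thus elected with probability tending to $(1-\lambda)^2$, and is the Condorcet loser with probability tending to one.

*Step 4: the number of voters.* Put $\zeta=1-(\sqrt{v_+}-\sqrt{v_-})^2$ and $t=\sqrt{v_+v_-}/\zeta\to0$. Let $\tilde S$ be a sum of $N-1$ independent steps, equal to $1$ and to $-1$ with probability $t$ each, and to $0$ otherwise. Comparing the probabilities of paths gives
$$\Pr(S=j)=\rho^{\,j}\zeta^{N-1}\Pr(\tilde S=j).$$
The condition $K\ge2$ in $\pi_\pm$ can be dropped, as this causes an error of at most $e^{-cN}$.

Suppose that $Nt$ is bounded along a subsequence. Since $\rho Nt\sim Nv_+\to\infty$, we have $\rho\to\infty$. Moreover, $\Pr(\tilde S=1)\ge cNt$. Then $\Pr(S=1)$ dominates both $\Pr(S=0)$ and $\Pr(S=-1)$, so $\pi_-/\pi_+\to\infty$. This contradicts Step 3.

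Thus $Nt\to\infty$. By the local limit theorem, $\Pr(\tilde S=0)\sim\Pr(\tilde S=\pm1)$, and these probabilities are of order $(Nt)^{-1/2}$. Consequently,
$$\frac{\pi_-}{\pi_+}\sim\frac{1+\rho}{1+1/\rho}=\rho,\qquad\text{so that}\qquad\rho\to\frac\lambda{1-\lambda}.$$

Let $\xi=N(\sqrt{v_+}-\sqrt{v_-})^2$, which is of order $Nt$. Since $\pi_+$ is of order $1/N$, so is $\zeta^{N-1}\xi^{-1/2}$. Taking logarithms gives $\xi\sim\ln N$. The expected number of voters is therefore
$$N(v_++v_-)=\xi\,\frac{\rho^2+1}{(\rho-1)^2}\sim\frac{\lambda^2+(1-\lambda)^2}{(2\lambda-1)^2}\,\ln N.\qquad∎$$
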